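# Rank of Polynomially Alpha-Mixing Input Sequences, and an Application to PAC Learning of Parities

Claude

*Autonomous unpublished manuscript*

***Abstract*— Let $\{\mathcal X_i\}$ be a stationary sequence of $n$-dimensional vectors whose alpha-mixing coefficients satisfy $\alpha(k)\le k^{-p}$, and whose marginal gives probability at most $1/2$ to every hyperplane. Over a fixed finite field with $q$ elements, it is shown that the first $m$ vectors have, with high probability, rank at least $\min\{n,(p/2-o(1))\log_2m\,\log_qm\}$. Processes with uniform marginals are constructed which show that the constant $p/2$ cannot be increased. Over the real numbers, the same hypotheses give full rank after $O(n\log n)$ samples. The results are applied to noise-free PAC learning of $n$-bit parities under the uniform distribution. For the worst input process with the above mixing rate, the sample complexity is $2^{(1+o(1))\sqrt{2n/p}}$, even when the learner knows the law of the process.**

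## I. Introduction

Let $\mathbb K$ be a finite field or $\mathbb R$, and let $\{\mathcal X_i\}_{i=-\infty}^\infty$ be a stationary process in $\mathbb K^n$, with law $\tilde P$ and marginal $\tilde P_0$. Fix $p>0$. Call the process **admissible** if $\alpha(k)\le k^{-p}$ for all $k\ge1$, and $\tilde P_0(H)\le1/2$ for every linear hyperplane $H$. We study the quantity

$$\mathrm{rk}_m:=\dim\operatorname{span}\{\mathcal X_1,\dots,\mathcal X_m\}.$$

An unknown linear function is determined by its values on the samples precisely when $\mathrm{rk}_m=n$. How slowly can the rank grow?

The question is prompted by a theorem of Vidyasagar [16]: under a fixed distribution, a concept class that is PAC learnable from i.i.d. inputs is also learnable from $\alpha$-mixing inputs, whether or not the mixing rate is geometric. The estimate in [16, Theorem 4] contains the product $N\alpha(k)$, where $N$ is a covering number and $k\le m$. For parities $N=2^n$, so at the rate $k^{-p}$ it requires more than $2^{n/p}$ samples. With i.i.d. inputs about $n$ samples suffice. One would like to know how much of this loss a better analysis, or a better algorithm, can recover.

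Stronger hypotheses remove most of it. Under geometric or stretched exponential mixing, exponential inequalities can absorb a union bound over $2^n$ events [13], [15]; see [9] for recent high-dimensional results. Under $\beta$-mixing at the rate $k^{-p}$, the blocking method of [17] gives full rank after $O(n^{1+1/p})$ samples. However, $\alpha$- and $\beta$-coefficients can behave very differently in high dimension [7].

Here it is shown that over $\mathbb F_q$ the slowest possible growth of the rank is asymptotic to

$$\Lambda(m):=\frac p2\,(\log_2m)(\log_qm).$$

The main contribution is the example that attains this rate up to any factor $1+\gamma$. It gives a lower bound for every learning algorithm in the setting of [16], where the labels are exact and the input law is known and does not depend on the target. We are not aware of an earlier published superpolynomial lower bound of this kind. It is also shown that no such example exists over $\mathbb R$, where the rank grows almost linearly without any moment assumption.

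## II. Alpha-Mixing Stochastic Processes

This section recalls the one fact about mixing that is needed. Let $\Sigma_{-\infty}^0$ and $\Sigma_k^\infty$ be generated by the $\mathcal X_i$ with $i\le0$ and $i\ge k$ respectively. Then

$$\alpha(k):=\sup_{A\in\Sigma_{-\infty}^0,\,B\in\Sigma_k^\infty}|\tilde P(A\cap B)-\tilde P(A)\tilde P(B)|.$$

**Theorem 1:** Let $u,v$ be random vectors of norm at most one in a Euclidean space, measurable with respect to $\Sigma_{-\infty}^0$ and $\Sigma_k^\infty$ respectively. Then

$$|E\langle u,v\rangle-\langle Eu,Ev\rangle|\le8\alpha(k).$$

Inequalities of this type are due to Dehling and Philipp [4]. The scalar case holds with constant 4 [10]. The stated form follows from it by Grothendieck's inequality, whose real constant is less than 2 [14].

## III. Main Results

We first state the example, and then the two positive results that delimit it.

**Theorem 2:** Fix a prime power $q$ and numbers $p,\gamma>0$. There is a sequence $\delta_m\to0$ such that, for every $n$, some admissible process with uniform marginal on $\mathbb F_q^n$ satisfies

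$$\tilde P\{\mathrm{rk}_m>(1+\gamma)\Lambda(m)\}\le\delta_m\quad\text{for all }m.$$

**Theorem 3:** Fix a prime power $q$, $p>0$ and $\gamma\in(0,1)$. There is a sequence $\delta_m\to0$ such that, for every $n$, every admissible process in $\mathbb F_q^n$ satisfies

$$\tilde P\{\mathrm{rk}_m<\min\{n,(1-\gamma)\Lambda(m)\}\}\le\delta_m\quad\text{for all }m.$$

**Theorem 4:** There is a constant $C=C(p)$ such that, for $N\ge4$ and $m\ge CN\log N$, every admissible process in $\mathbb R^n$ satisfies

$$\tilde P\{\mathrm{rk}_m<\min\{n,N\}\}\le N^{-p/4}.$$

### A. The Example

The samples will be drawn from the bottom member of a randomly moving flag of subspaces. The high members move rarely, which keeps the rank small. On the other hand, information travels down the flag so slowly that each member is resampled many times before future samples can reveal it. This produces the mixing. Two lemmas are needed, one on flags and one on the times at which they move.

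Let $Q\ge16$ be a prime power, and put $\lambda:=\sqrt Q/(Q+1)<1/4$. A **flag** is a chain $0=F_0\subset F_1\subset\dots\subset F_D=\mathbb F_Q^D$ with $\dim F_j=j$. To **refresh level** $j$, where $1\le j<D$, is to replace $F_j$ by a uniformly chosen $j$-dimensional subspace between $F_{j-1}$ and $F_{j+1}$. The associated operator $\Pi_j$ is an orthogonal projection in $L^2$ of the uniform measure on flags. Related chains are studied in [3], [5].

Given a finite word $j_1\dots j_r$ of levels, a **walk** is defined as follows. A token starts at some level, and the letters are read in order. Whenever a letter equals the level of the token, the token must move up or down by one. It must remain in $\{1,\dots,D-1\}$. Let $d_j$ be the least number of moves in a walk starting at $j$, with $d_j=\infty$ if there is no such walk.

**Lemma 1:** If $f$ has zero mean, then

$$\|\Pi_{j_r}\cdots\Pi_{j_1}f\|\le2\|f\|\sum_j(2\lambda)^{d_j}.$$

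*Proof:* The argument combines angles between subspaces, as in [11], with bookkeeping of Dobrushin's type. Put $e_i(f):=\|f-\Pi_if\|$. We claim that $e_j(\Pi_jf)=0$ and

$$e_i(\Pi_jf)\le\begin{cases}e_i(f),&|i-j|\ge2,\\ e_i(f)+\lambda e_j(f),&|i-j|=1.\end{cases}\tag{1}$$

Nonadjacent projections commute, so only the last case needs proof.

Given the other members of the flag, two adjacent members $F_i,F_j$ form a uniform incident point-line pair in a projective plane of order $Q$. Subtracting from $f$ its conditional mean given the other members changes no term in (1), so assume that this mean vanishes. The incidence matrix of the plane times its transpose is $QI$ plus the all-ones matrix. Hence $\Pi_j\Pi_i\Pi_jf=\lambda^2\Pi_jf$.

Put $u=\Pi_jf$ and $y=u-\Pi_iu$. Then $\Pi_jy=(1-\lambda^2)u$ and $\|y\|^2=(1-\lambda^2)\|u\|^2$, so $\|y-\Pi_jy\|=\lambda\|y\|$. Therefore

$$\|y\|^2=\langle y,f-\Pi_if\rangle-\langle y-\Pi_jy,f-\Pi_jf\rangle\le\|y\|\,[e_i(f)+\lambda e_j(f)],$$

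which proves (1).

Let $f'=\Pi_{j_r}\cdots\Pi_{j_1}f$. The walks from $j$ are leaves of a binary decision tree, so their weights $2^{-\text{moves}}$ sum to at most one. Iterating (1) gives

$$\sum_ie_i(f')\le\sum_je_j(f)\sum_{\text{walks from }j}\lambda^{\text{moves}}\le\|f\|\sum_j(2\lambda)^{d_j}.$$

Finally, apply all the projections cyclically to $f'$. An application of $\Pi_j$ displaces the current function by $e_j$ and, by (1), lowers $\sum_ie_i$ by at least $e_j/2$. The iterates therefore converge, with total displacement at most $2\sum_ie_i(f')$. The limit is fixed by every $\Pi_j$. It is constant, since any two flags are connected by refreshes, and so it is zero. Thus $\|f'\|\le2\sum_ie_i(f')$. ■

Next we define the times at which refreshes occur. Fix an integer $M\ge5$ and a number $\kappa>0$. Put $\zeta=2^{-M}$, $S=2M^2$, and

$$T_b=2^{b/M},\quad\Delta_b=T_b-T_{b-1},\quad D_b=\lceil\kappa b^2\rceil,\quad w_b=D_b-D_{b-1}\sim2\kappa b.$$

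For $b\ge1$, with $L_b=(\log(b+2))^{1/3}$, put

$$s_b=\frac{T_b}{2\kappa b},\qquad\ell_b=\frac{T_bL_b}{b},\qquad K_b=\lceil b/L_b^2\rceil.$$

Note that $(K_b+2)\ell_b=o(T_b)$.

For each $b$ take an independent unit Poisson process on $\mathbb R\times(0,\infty)$, the coordinates being time and height. An **anchor** is the time of a point that is lower than all other points within time distance $\ell_b$. This is Matérn's hard-core construction [12]. **Clock** $b$ **ticks** at time $t$ if the latest anchor $a\le t$ satisfies

$$t-a\in\{0,s_b,2s_b,\dots\}\quad\text{and}\quad t-a\le K_b\ell_b.$$

Whether $t$ is a tick depends only on the Poisson points with times in

$$[t-(K_b+1)\ell_b,\ t+\ell_b].\tag{2}$$

Clock $b$ is stationary, with intensity at most $1/s_b+1/\ell_b=O(b/T_b)$. Almost surely, a bounded interval contains finitely many ticks in all, no two ticks coincide, and each clock ticks at arbitrarily late times.

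**Lemma 2:** Except on an event of probability $e^{-b\,\omega(b)}$, where $\omega(b)\to\infty$, the following hold for all intervals contained in $[0,T_b^2]$.

(i) An interval of length $(1+\zeta)\Delta_b$ contains at least $w_b$ ticks of the clocks $b,\dots,b+S$ together.

(ii) An interval of length $(1-\zeta)\Delta_b$ contains fewer than $w_b$ ticks of the clocks $b,\dots,b+2S$ together.

(iii) An interval of length $T_b$ contains a tick of each clock $c\le b$.

*Proof:* Consider $K$ consecutive cells of length $\ell_c$ for clock $c$. Their minimal heights are i.i.d., and an interior local minimum of these heights gives an anchor. So the probability of no anchor is at most $2^K/K!$. When $K$ is of order $b/L_b^2$, this is $\exp(-\Omega(bL_b))$.

Take a union bound over $e^{O(b)}$ intervals. Since $\ell_c\le\ell_b$ for all $c\le b$ when $b$ is large, it gives (iii). It also shows that, for $b\le c\le b+2S$, all gaps between anchors of clock $c$ that meet $[0,T_b^2]$ are at most $K_c\ell_c$.

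On this event, the number of ticks of such a clock $c$ in an interval $I\subseteq[0,T_b^2]$ differs from $|I|/s_c$ by at most $|I|/\ell_c+2$. This error is $o(b)$ when $|I|\le2T_b$. For $R=S$ or $2S$,

$$\sum_{c=b}^{b+R}\frac{|I|}{s_c}=(1+o(1))\,(1-2^{-(R+1)/M})\,\frac{w_b|I|}{\Delta_b}.$$

Since $2^{-(S+1)/M}<\zeta^2$ and $(1+\zeta)(1-\zeta^2)>1$, both (i) and (ii) follow. ■

*Proof of Theorem 2:* Take integers $M\ge5$ and $g\ge4$, and put

$$Q=q^g,\qquad D=\lfloor n/g\rfloor,\qquad\kappa=\frac{p}{2(M-4)^2(g\log_2q-2)}.$$

Since $\lambda\le Q^{-1/2}$, this choice gives

$$(2\lambda)^{4\kappa(M-4)}\le2^{-p/(M-4)}.\tag{3}$$

If $D<2$ then $n$ is bounded and an i.i.d. process will do, so assume $D\ge2$. All constants below are independent of $n$.

**Step 1: The process.** The levels $j$ with $D_{b-1}\le j<D_b$ form **band** $b$. At each tick of clock $c$, perform a **sweep**: refresh in decreasing order all levels $j\ge1$ in the bands $c,c-1,\dots,c-2S$. Bands with nonpositive index are empty, and a refresh at a level $j\ge D$ does nothing.

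Refreshes preserve the uniform measure. Given the ticks, they therefore define a Markov chain of flags, indexed by $\mathbb R$, with uniform marginals. After averaging over the ticks, this process is stationary.

Let $k_0$ be a constant to be chosen. Using fresh randomness, let $Y_i$ be zero with probability $Q^{-D}$, and otherwise a uniform nonzero vector of the line $F_1$ at time $k_0i$. Regard $Y_i$ as an element of $\mathbb F_q^{gD}$, and append $n-gD$ independent uniform coordinates to obtain $\mathcal X_i$. The process $\{\mathcal X_i\}$ is stationary with uniform marginal.

Now let $k$ be a large real number. Let $A$ and $B$ be events depending on finitely many observations, made at times $\le0$ and $\ge k$ respectively. Steps 2–4 bound their covariance. Put

$$b_*=\lfloor(M-1)\log_2k\rfloor.$$

Let $\mathcal G$ be the event that (i)–(iii) hold for every $b\ge b_*-M^2$. By Lemma 2, $\Pr(\mathcal G^c)$ decays faster than every power of $k$.

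**Step 2: Reordering the refreshes.** Condition on the ticks, and regard the levels refreshed after time 0 as a sequence of letters. We classify them using a counter $z$, which is 0 on $(0,k]$ and is then set to 1. A letter $j$ is **high** if $j>z$, and **low** otherwise. If $j=z$, the counter increases by one. It increases at most once per sweep, and it tends to infinity.

A high letter exceeds every earlier low letter by at least two, so the corresponding refreshes commute. A high letter after time $k$ is at least 2, so it also commutes with making an observation. We may therefore perform all high refreshes first, in their original order, without changing the probability of $B$ given the flag at time 0.

The high letters smaller than $D$ form a finite word $j_1\dots j_r$. Let $\psi(F)$ be the probability of $B$ if only the low refreshes are performed, starting from the flag $F$. Let $\phi(F)$ be the probability of $A$ given that the flag at time 0 is $F$. By the Markov property,

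$$\Pr(A\cap B\mid\text{ticks})=\langle\Pi_{j_r}\cdots\Pi_{j_1}\phi,\psi\rangle.$$

Lemma 1 now yields

$$|\operatorname{Cov}(1_A,1_B\mid\text{ticks})|\le2\sum_j(2\lambda)^{d_j}.\tag{4}$$

Moreover, $\Pr(B\mid\text{ticks})$ is the mean of $\psi$, so it depends only on the low letters and their times.

**Step 3: Every walk is long.** It is claimed that, on $\mathcal G$, a level $j$ in band $b_1$ satisfies

$$d_j\ge4\kappa(M-4)\max\{b_*,b_1\}.\tag{5}$$

Take a walk from $j$ that ends at a level $j'$ in band $b_2$. Let $U(t)$ count its upward moves up to time $t$, put $h=j+U(\infty)$, and let $b$ be the band of $h$. The token never exceeds $h$, and its number of moves is

$$(h-j)+(h-j').\tag{6}$$

Suppose first that $b\le b_*$. By (iii), the token moves in every subinterval of $(0,k]$ of length $T_{b_*}$. It thus makes at least $\lfloor k^{1/M}\rfloor$ moves, which is more than (5) requires.

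Now suppose that $b>b_*$, and that the walk has fewer than $4\kappa(M-4)b$ moves. For large $k$, each of the bands $b-2M,\dots,b-1$ has at least

$$\frac{4\kappa(M-4)b}{2M-6}\tag{7}$$

levels. Hence the token stays in the bands $b-2M,\dots,b$. Let $\tau\ge k$ be the time at which the counter reaches $j'$. We estimate $\tau$ from both sides.

A token at a level $\le z$ is never moved again. So during any sweep up to time $\tau$, the token stays above the value that $z$ had when the sweep began.

Suppose that $j+U(t)$ is in band $i$ when one of the clocks $i,\dots,i+S$ ticks, at a time $t\le\tau$. The sweep begins at or above the token and extends below band $b-2M$. It therefore reaches the token with a high letter, and reaches it again after each downward move. The token must eventually move up, and $U$ increases.

By (i), applied to successive bands, $j+U(t)$ thus spends time at most $(1+\zeta)\Delta_i$ in band $i$ before $\tau$. Consequently

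$$\tau\le(1+\zeta)(T_b-T_{b_1-1}).\tag{8}$$

All times involved are at most $2T_b$, and so lie in the range of Lemma 2.

On the other hand, by time $\tau$ the counter has crossed every band $i$ with $b-M^2<i<b_2$. Such a crossing takes $w_i$ ticks of the clocks $i,\dots,i+2S$. Since $T_{b-M^2}=\zeta T_b$, property (ii) gives

$$\tau\ge(1-\zeta)(T_{b_2-1}-\zeta T_b).\tag{9}$$

Combining (8) and (9), and using $M\ge5$, we obtain

$$2\sqrt{T_{b_1-1}T_{b_2-1}}\le T_{b_1-1}+T_{b_2-1}\le(1+3\zeta)T_b\le T_{b+1}.$$

Taking logarithms gives $(b-b_1-1)+(b-b_2-1)\ge2M-6$. By (6) and (7), the walk has at least $4\kappa(M-4)b$ moves. This contradiction proves (5).

From (3)–(5), the conditional covariance on $\mathcal G$ is at most

$$2\sum_{b\ge b_*}D_b2^{-pb/(M-4)}=O\big((\log k)^2k^{-p(M-1)/(M-4)}\big)=o(k^{-p}).\tag{10}$$

**Step 4: Dependence through the clocks.** Call a tick of clock $c$ **late** if it occurs after time $(K_c+2)\ell_c$. By (2), the late ticks are independent of the ticks at times $\le0$, and the latter determine $\Pr(A\mid\text{ticks})$.

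It is claimed that, on $\mathcal G$, every sweep containing a low letter comes from a late tick. Suppose instead that clock $c$ produces a low letter at a time $t$ with $k<t\le(K_c+2)\ell_c$. Then $c\ge M\log_2k-O(1)$, so $i:=c-2S-1\ge b_*$ for large $k$. The letter lies above band $i$, so the counter has crossed that band by time $t$. By (ii), $t>(1-\zeta)\Delta_i$, which is a fixed multiple of $T_c$. This contradicts $(K_c+2)\ell_c=o(T_c)$.

Deleting high letters affects neither the counter nor the low letters. Hence, on $\mathcal G$, $\Pr(B\mid\text{ticks})$ agrees with a $[0,1]$-valued function of the late ticks. The covariance of $\Pr(A\mid\text{ticks})$ and $\Pr(B\mid\text{ticks})$ is therefore at most $2\Pr(\mathcal G^c)$ in absolute value. Together with (10), this gives

$$|\operatorname{Cov}(1_A,1_B)|\le o(k^{-p})+3\Pr(\mathcal G^c),$$

uniformly in $A$, $B$ and $n$. Choose $k_0\ge1$ so that the right side is at most $k^{-p}$ for all $k\ge k_0$. Then $\{\mathcal X_i\}$ has $\alpha(k)\le(k_0k)^{-p}$ for all $k\ge1$, and is admissible.

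**Step 5: The rank.** Let $b=\lceil(M+1)\log_2m\rceil$. The probability that some clock $c>b$ ticks in $[0,k_0m]$ is $O(mb/T_b)=O(m^{-1/M}\log m)$. If none does, the member of the flag at level $\min\{D_b,D\}$ stays fixed and contains $Y_1,\dots,Y_m$. In that case

$$\mathrm{rk}_m\le gD_b+g=(1+o(1))\Big(\frac{M+1}{M-4}\Big)^2\frac{g\log_2q}{g\log_2q-2}\,\Lambda(m).$$

Taking $M$ and $g$ large in terms of $\gamma$ completes the proof. ■

### B. Lower Bounds on the Rank

Both positive results use index sets of Cantor type, as in [13]. Given positive integers $\nu_0,\nu_1,\dots$, let $I_0=\{1\}$. Let $I_{j+1}$ be the union of $I_j$ and the translate of $I_j$ whose first element is $\max I_j+\nu_j$. Thus $I_J$ consists of $2^{J-j}$ translates of $I_j$, called **$j$-blocks**, which are grouped in sibling pairs.

Suppose each sample $x$ determines, measurably, a subspace $W(x)$ of a real vector space of dimension at most $N$. Put $W_I=\bigcap_{i\in I}W(\mathcal X_i)$.

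**Lemma 3:** Suppose that for each $j_0\le j<J$ there is an inner product for which the orthogonal projection $P$ onto $W_{I_j}$ satisfies $\|EP\|\le c_j$ in operator norm. Put $\eta_j=c_j+8\nu_j^{-p}$. If the process is admissible, then

$$\tilde P\{W_{I_J}\ne0\}\le\Big(N\prod_{j=j_0}^{J-1}\eta_j\Big)^{1/(J-j_0)}.$$

*Proof:* For a $j$-block $I$, let $P_I$ be the projection onto $W_I$ in the $j$-th inner product. Put $N_I=\dim W_I$ and $u_I=P_I/\sqrt{N_I}$, with $0/0=0$. Then $u_I$ has Hilbert–Schmidt norm at most one. For siblings $I,I'$, the number $\theta=\operatorname{tr}(u_Iu_{I'})$ is nonnegative, and

$$N_{I\cup I'}\le\operatorname{tr}(P_IP_{I'})=\theta\sqrt{N_IN_{I'}}.\tag{11}$$

Let a star denote an independent copy. The inequality of arithmetic and geometric means, and symmetry, give

$$\operatorname{tr}\big((Eu_I)^2\big)=E\frac{\operatorname{tr}(P_IP_I^*)}{\sqrt{N_IN_I^*}}\le E\frac{\operatorname{tr}(P_IP_I^*)}{N_I}\le c_j.$$

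So $E\theta\le\eta_j$ by Theorem 1.

Let $\Theta_j$ be the average of $\theta$ over all sibling pairs of $j$-blocks. Taking geometric means in (11) and iterating gives

$$N_{I_J}\le N\prod_j\Theta_j\le\Big(N\prod_j\eta_j\Big)\Big(\frac1{J-j_0}\sum_j\frac{\Theta_j}{\eta_j}\Big)^{J-j_0}.$$

The last average has expectation at most one. Markov's inequality finishes the proof. ■

*Proof of Theorem 3:* Projecting onto some of the coordinates preserves admissibility. So it suffices to prove that the samples span when $n\le\lceil(1-\gamma)\Lambda(m)\rceil$.

Use the space of real functions on the set of hyperplanes, which has dimension at most $q^n$. Let $W(x)$ consist of the functions supported on the hyperplanes that contain $x$. In the standard inner product $EP$ is diagonal, and we may take

$$c_j=\max_H\tilde P\{\mathcal X_i\in H\ \text{for all }i\in I_j\}.$$

Choose $\nu_j=\nu_02^j$ with $\nu_0^{-p}\le1/4$. We have $c_0\le1/2$ and $c_{j+1}\le c_j^2+\nu_j^{-p}$. This gives successively $c_j\le1/2$, $c_j\to0$, and $c_j=O(2^{-pj})$, with constants depending only on $p$.

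The diameter of $I_J$ is $\nu_0J2^{J-1}$, so $I_J\subseteq\{1,\dots,m\}$ for some $J=\log_2m-O(\log\log m)$. By Lemma 3 with $j_0=0$, the samples fail to span with probability at most

$$O\big(q^{n/J}2^{-p(J-1)/2}\big)\le m^{-\gamma p/2+o(1)}.\qquad■$$

Over $\mathbb R$ we can instead take $W(x)=x^\perp$, in a space of dimension only $n$. The inner products are supplied by the next lemma, a variant of the scaling arguments in [2], [6].

**Lemma 4:** Let $W$ be a random subspace of a finite-dimensional real space. Suppose $E\dim(W\cap Y)\le c\dim Y$ for every subspace $Y$. For each $c'>c$ there is an inner product in which the orthogonal projection $P$ onto $W$ satisfies $\|EP\|\le c'$.

*Proof:* Start with any inner product. For $0\prec G\preceq I$, let $\det_WG$ be the determinant of the form $G$ restricted to $W$. Put

$$\Phi(G)=E\log{\det}_WG-c'\log\det G.$$

Let $H\succeq0$ have trace one, and let $Y_s$ be spanned by its eigenvectors with eigenvalue greater than $s$. By the Cauchy–Binet formula, $\det_We^{-tH}$ is a positive combination of exponentials in $t$, so its logarithm is convex. Selecting eigen-coordinates greedily in increasing order of eigenvalue shows that the limiting slope is $-\int_0^\infty\dim(W\cap Y_s)\,ds$.

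Thus $\Phi(e^{-tH})$ is convex in $t$, vanishes at $t=0$, and has limiting slope at least $c'-c$. By compactness of the set of such $H$, it is positive for all $H$ once $t$ is large enough. So $\Phi$ attains its minimum at some $G$.

Use $G$ as the inner product. Differentiating $\Phi(G-tGvv^TG)$ at $t=0^+$ gives $c'|v|^2-E|Pv|^2\ge0$ for every $v$. ■

*Proof of Theorem 4:* By projection, assume $n\le N$. Take $W(x)=x^\perp$, and write $W_j=W_{I_j}$. Put $\nu_j=\lceil\nu_02^{j/2}\rceil$ and $a_j=\nu_j^{-p}$, with $\nu_0$ so large that $\sum_ja_j\le1/144$.

**Step 1:** Let $Z$ be a subspace of dimension $d\ge1$, and suppose that $E\dim(W_j\cap Y)\le c\dim Y$ for all $Y\subseteq Z$. It is claimed that

$$E\dim(W_{j+1}\cap Z)\le c^2d+8a_j\min\{2^j,d\}.\tag{12}$$

Apply Lemma 4 inside $Z$, and let $P,P'$ project onto $W_I\cap Z$ and $W_{I'}\cap Z$ for two sibling $j$-blocks. The left side is at most $E\operatorname{tr}(PP')$, while $\operatorname{tr}(EP\,EP')\le c'^2d$. The difference of these two quantities is the covariance of the complementary projections. These have squared Hilbert–Schmidt norm at most $\min\{2^j,d\}$. Apply Theorem 1 and let $c'\downarrow c$.

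**Step 2:** Define $x_0=1/2$ and $x_{j+1}=2x_j-72a_j2^j$. Then $x_j\ge2^j/4$. It is claimed that every $Z$ of dimension $d\ge1$ satisfies

$$\frac{E\dim(W_j\cap Z)}d\le\max\Big\{\frac12,\frac d{d+x_j}\Big\}.\tag{13}$$

For $j=0$, the hyperplane condition bounds the left side by $1-1/(2d)$, which suffices.

The right side increases with $d$, so in the inductive step it may serve as $c$ in (12). If $x_j\ge d$, the new ratio is at most $1/4+8a_j\le1/2$. If $x_j<d$, it is at most

$$\frac d{d+2x_j}+\frac{2x_j-x_{j+1}}{9d}\le\frac d{d+x_{j+1}}.$$

This proves (13).

**Step 3:** Let $y_j=\frac32\sup_{Z\ne0}E\dim(W_j\cap Z)/\dim Z$. For $j\ge\log_2(4N)$, (13) gives $y_j\le3/4$, and $8a_j\le N^{-p/2}/18$. Hence (12) gives

$$y_{j+1}\le\max\{y_j^2,\ N^{-p/2}/4\}.$$

So $y_j\le N^{-p/2}/4$ for all $j\ge j_0$, where $2^{j_0}=O(N\log N)$. By Lemma 4, we may apply Lemma 3 with $\eta_j\le N^{-p/2}$ and $J=j_0+\lceil4/p\rceil$. The failure probability is at most $N^{-p/4}$, and the diameter of $I_J$ is $O(2^J)=O(N\log N)$. ■

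*Remarks:* The last two proofs differ in the space to which Lemma 3 is applied. Over $\mathbb R$ the annihilator of the samples is already a Euclidean subspace. Over $\mathbb F_q$ it had to be represented in dimension about $q^n$. Theorem 2 shows that the resulting loss cannot be avoided.

## IV. An Application to PAC Learning

The rank estimates are now used to determine how far the learning bound of [16] can be improved for parities.

### A. The PAC Learning Problem Formulation

Let $\tilde P_0$ be uniform on $\{0,1\}^n$, and let $\mathcal F$ consist of the parities $f_w(x)=w\cdot x\bmod2$, for $w\in\{0,1\}^n$. An algorithm receives the pairs $(\mathcal X_i,f(\mathcal X_i))$, $1\le i\le m$, and returns a hypothesis $h_m$. It may be randomized, it may depend on $\tilde P$, and $h_m$ need not be a parity. With $d(f,h)=\int|f-h|\,d\tilde P_0$, its learning rate is

$$r(m,\epsilon;\tilde P)=\max_{f\in\mathcal F}\Pr\{d(f,h_m)>\epsilon\}.$$

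### B. Known Results

With i.i.d. inputs, Gaussian elimination identifies the target from $n+O(\log(1/\delta))$ samples with probability $1-\delta$; see [8]. Distinct parities are at distance $1/2$, so at smaller radii the covering number in the characterization of Benedek and Itai [1] is $2^n$. This is the factor that multiplies $\alpha(k)$ in [16].

### C. Learning Parities with Alpha-Mixing Input Sequences

**Theorem 5:** Fix $p>0$, $\epsilon\in(0,1/4)$ and $\delta\in(0,1)$. Let $m^*(n)$ be the least $m$ such that, for every stationary law $\tilde P$ with uniform marginal and $\alpha(k)\le k^{-p}$, some algorithm achieves $r(m,\epsilon;\tilde P)\le\delta$. Then, as $n\to\infty$,

$$\log_2m^*(n)=(1+o(1))\sqrt{2n/p}.$$

Gaussian elimination attains this exponent without knowing $\tilde P$.

*Proof:* Let $0<\gamma<1/2$. If $m=\lceil2^{(1+\gamma)\sqrt{2n/p}}\rceil$, then $(1-\gamma)\Lambda(m)\ge n$. By Theorem 3, the samples determine the target with probability tending to one, uniformly in $\tilde P$.

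Now take $m=\lfloor2^{(1-\gamma)\sqrt{2n/p}}\rfloor$ and the process of Theorem 2. With probability tending to one, $\mathrm{rk}_m\le(1-\gamma)n$. Choose the target uniformly and independently of the process. Given the labelled samples, it is uniform on a set of $2^{n-\mathrm{rk}_m}$ parities. Any hypothesis is within $\epsilon$ of at most one of them. Hence every algorithm has

$$r(m,\epsilon;\tilde P)\ge1-\delta_m-2^{-\gamma n}\to1.$$

The same follows for smaller sample sizes, since an algorithm can ignore samples. ■

The uniform distribution on $\{0,1\}^n$ also gives probability at most $1/2$ to each real hyperplane. Theorem 4 therefore has the following consequence.

**Corollary 1:** For the same input processes and $n\ge4$, suppose the labels are the integers $w\cdot x$, not reduced modulo 2. Then $O(n\log n)$ samples identify $w$ with probability at least $1-n^{-p/4}$.

## V. Discussion and Conclusions

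For parities under $\alpha(k)\le k^{-p}$, the sample size required by the estimate of [16] can be lowered from more than $2^{n/p}$ to $2^{(1+o(1))\sqrt{2n/p}}$, and no algorithm improves this exponent. So although learnability under a fixed distribution carries over from i.i.d. to $\alpha$-mixing inputs, polynomial sample complexity does not, for any fixed $p$. The obstruction depends on the field: at the same mixing rate, real regressors satisfying the hyperplane condition reach full rank within a logarithmic factor of the i.i.d. time.

We do not know whether the factor $\log N$ in Theorem 4 is necessary. Also, Theorems 2 and 3 keep $q$ and $p$ fixed, and determine only the leading term of the rank.
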